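# ON THE ROLE OF SMOOTHNESS IN LIMIT THEOREMS FOR FUNCTIONAL AUTOREGRESSIVE PROCESSES WITH RANDOM COEFFICIENTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Banach space valued recursion $X_n=\rho_nX_{n-1}+\varepsilon_n$ with i.i.d. random operators $\rho_n$. Sharipov proved Baum–Katz rates and a central limit theorem for it in smooth spaces, assuming $\mathbf E\|\rho_0\|^p<1$. We show that Rademacher type $p$ is the exact geometric assumption under this condition, but that smoothness becomes necessary when $\|\rho_0\|=1$. More precisely, let $B$ have type $q\in(1,2]$ and give $L^q([0,1];B)$ a suitable equivalent norm. Consider the processes in this space with $\|\rho_0\|\le1$, $\|\mathbf E\rho_0\|<1$ and the appropriate moments. They all satisfy the central limit theorem if and only if the space is 2-smooth. They all satisfy the Baum–Katz theorem of order $p\in(1,2)$ if and only if it is $r$-smooth for some $r>p$. In one space of type 2, the sample mean of such a process can converge arbitrarily slowly, even though the process is bounded and its noise takes two values.

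## 1. Introduction

Autoregressions with operator coefficients are a standard model for curves observed over time. Their theory for a deterministic operator is developed in Bosq [3]. Guillas [7] allowed the operator to switch at random between two values.

Sharipov [14] treated general i.i.d. coefficients in a separable Banach space under the condition
$$\mathbf E\|\rho_0\|^p<1.\tag{1}$$
For $1<p<2$ he obtained Baum–Katz rates when the space is $r$-smooth for some $r>p$. For $p=2$ he obtained the central limit theorem (CLT) when it is 2-smooth. Smoothness enters through a martingale coboundary decomposition, which reduces both statements to martingale theorems; for these see Woyczyński [15], Dedecker and Merlevède [5] and Cuny [4]. Giraudo [6] treats martingales in the case $r=p$, with an extra logarithmic moment and normalizations $n^\alpha$, $\alpha>1/p$.

For independent summands the right assumption is type, while for general martingales it is smoothness [1, 8, 13]. The two notions differ, since James [10] constructed a nonreflexive space of type 2. Recent work shows that type is also insufficient for strong laws under pairwise independence [11] and for Markov type inequalities [12]. These results allow arbitrary nonlinear dependence. They do not decide which geometry is needed by a linear recursion whose coefficients are independent and have norm at most one.

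The purpose of this paper is to answer that question. We first show that type $p$ suffices under (1). It also suffices whenever the top Lyapunov exponent is negative and the coefficients, the noise and the solution have $p$-th moments.

Our main result is that this improvement stops at $\|\rho_0\|=1$. Let $B$ have type $q$. On a renorming of $L^q([0,1];B)$, i.i.d. contractions with an arbitrarily small mean can produce partial sums that grow, along a subsequence, at any rate smaller than that of the worst $B$-valued martingales. On these spaces both smoothness assumptions of [14] are therefore necessary and sufficient, including the strict inequality $r>p$. We know of no earlier example of this kind.

Our approach is to index a martingale by the tree of past coefficients. Along each branch of the tree we see a copy of the martingale. A single coefficient, however, only uses pairwise incomparable nodes. The variables at such nodes are conditionally independent, so the type inequality bounds the norm of the coefficient. The contrast between branches and incomparable nodes is familiar from the James tree space [9], and submultiplicative martingale constants come from Pisier [13]. The positive result combines stopping times with the usual approximation by finitely dependent sequences; compare Wu and Shao [16].

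Section 2 fixes the notation and Section 3 states the results. Section 4 contains the proofs and ends with an example that uses only two operators.

## 2. Notations and definitions

All Banach spaces are real and separable. We write $\|X\|_p=(\mathbf E\|X\|^p)^{1/p}$ and abbreviate "martingale difference sequence" to m.d.s. The first term of an m.d.s. is always centered.

Let $(\rho_n,n\in\mathbb Z)$ be i.i.d. bounded operators on a Banach space, Borel measurable and separably valued for the operator norm. Let $(\varepsilon_n,n\in\mathbb Z)$ be i.i.d., centered and independent of $(\rho_n)$.

**Definition 2.1.** If the series
$$X_n=\varepsilon_n+\sum_{j\ge1}\rho_n\cdots\rho_{n-j+1}\varepsilon_{n-j}\tag{2}$$
converges almost surely, we call $(X_n)$ a BRCA(1) process, as in [14]. It is *$p$-integrable* if $\|\rho_0\|$, $\|\varepsilon_0\|$ and $\|X_0\|$ belong to $L^p$. Such a process is

- *stable* if $\mathbf E\ln\|\rho_L\cdots\rho_1\|<0$ for some $L\ge1$, that is, if its top Lyapunov exponent is negative;
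- *non-expansive* if $\|\rho_0\|\le1$ almost surely and $\|\mathbf E\rho_0\|<1$.

The process (2) is stationary and ergodic, and it solves $X_n=\rho_nX_{n-1}+\varepsilon_n$. Put $S_n=X_1+\dots+X_n$. We say that **(CLT)** holds if $S_n/\sqrt n$ converges in law to a centered Gaussian vector. For $1<p<2$ we say that **(BK$_p$)** holds if
$$\sum_{n\ge1}n^{\alpha p-2}\,\mathbf P\Big(\max_{k\le n}\|S_k\|\ge xn^\alpha\Big)<\infty\qquad\text{for all }x>0,\ \ 1/p\le\alpha\le1.\tag{3}$$

**Definition 2.2.** A space has *type* $p\in(1,2]$, with constant $C_p$, if
$$\Big\|\sum_kd_k\Big\|_p\le C_p\Big(\sum_k\|d_k\|_p^p\Big)^{1/p}\tag{4}$$
for all finite families of independent centered $d_k$. It is *$p$-smooth* if it has an equivalent norm with modulus of smoothness $O(t^p)$.

A $p$-smooth space is reflexive. We use the following known results.

- **(P1)** A space is $p$-smooth if and only if (4) holds, with some constant, for all m.d.s. [13].
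- **(P2)** Let $1<s\le2$. If $\|d_1+\dots+d_n\|_2\le Cn^{1/s}$ for all $n$ and all m.d.s. with $\|d_k\|\le1$ almost surely, then the space is $r$-smooth for every $r\in(1,s)$ [13, Section 3].
- **(M1)** In an $r$-smooth space, a stationary m.d.s. in $L^p$ with $1<p<r$ satisfies (BK$_p$) [5].
- **(M2)** In a 2-smooth space, a stationary ergodic m.d.s. in $L^2$ satisfies (CLT) [4, Proposition 3.2].

Let $B\ne\{0\}$ have type $q\in(1,2]$. We set
$$H=L^q([0,1];B),\qquad F=\ell^q\oplus H,\qquad\|(w,h)\|_F=\max(\|w\|,\|h\|).$$
Since $H$ contains a complemented copy of $\ell^q$, the space $F$ is isomorphic to $H$. It has type $q$.

Finally, let
$$\beta_n=\sup\|d_1+\dots+d_n\|_q,$$
where the supremum is over all $B$-valued m.d.s. with $\|d_k\|_q\le1$. By Fubini's theorem, $H$-valued m.d.s. give the same supremum. The sequence $(\beta_n)$ is nondecreasing, and
$$n^{1/q}\le\beta_n\le n,\qquad\beta_{kn}\le\beta_k\beta_n.\tag{5}$$
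The lower bound comes from disjointly supported unit vectors of $H$ with independent signs. The last inequality follows by grouping the terms into $k$ blocks.

## 3. Main results

We begin with the stable case, where smoothness is not needed.

**Theorem 3.1.** *Let $1<p\le2$. A Banach space has type $p$ if and only if every $p$-integrable stable BRCA(1) process in it satisfies (BK$_p$) when $p<2$, or (CLT) when $p=2$.*

If (1) holds and $\varepsilon_0\in L^p$, then the process is $p$-integrable by Minkowski's inequality and stable by Jensen's inequality. A $p$-integrable process with $\mathbf E\|\rho_0\|^p=1$ is also stable, unless $\|\rho_0\|=1$ almost surely. The next theorems show what happens in that remaining case. In both, $B\neq\{0\}$ has type $q\in(1,2]$, and $F$ and $\beta_n$ are as in Section 2.

**Theorem 3.2.** *(a) Every $q$-integrable non-expansive BRCA(1) process in $F$ satisfies $\|S_n\|_q=O(\beta_n)$.*

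*(b) Let $0<\delta<1$, and let $b_n>0$ satisfy $\limsup\beta_n/b_n=\infty$. There is a BRCA(1) process in $F$ such that $\rho_0$ takes countably many values, $\varepsilon_0$ takes two values,*
$$\|\rho_0\|=1,\qquad\|\mathbf E\rho_0\|\le\delta,\qquad\|X_0\|\le2,$$
*and $\|S_n\|/b_n\to\infty$ in probability along a subsequence.*

**Theorem 3.3.** *(a) Every 2-integrable non-expansive BRCA(1) process in $F$ satisfies (CLT) if and only if $F$ is 2-smooth.*

*(b) Let $1<p<2$. Every $p$-integrable non-expansive BRCA(1) process in $F$ satisfies (BK$_p$) if and only if $F$ is $r$-smooth for some $r>p$.*

*In both parts the counterexamples can be chosen with one-dimensional noise, with $\|\mathbf E\rho_0\|$ arbitrarily small, and with $\mathbf E\exp(\|X_0\|^2/16)<\infty$.*

**Corollary 3.4.** *There is a space of type 2 with the following property. For every positive sequence $c_n\to0$, it carries a bounded non-expansive BRCA(1) process with two-valued noise such that $\|S_n/n\|/c_n\to\infty$ in probability along a subsequence.*

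**Remark 3.5.** If the coefficients in Corollary 3.4 are multiplied by any constant in $(0,1)$, Theorem 3.1 restores (CLT) and every (BK$_p$).

Now take $B=\mathbb R$ and $q=p<2$. Then $F$ is isomorphic to $L^p[0,1]$, which is $p$-smooth but not $r$-smooth for any $r>p$. All $p$-integrable stable processes in $F$ satisfy (BK$_p$), and some non-expansive ones do not.

**Remark 3.6.** Theorem 3.2(a) and the sufficiency in Theorem 3.3 follow from the decomposition used in [14]. The new parts are the lower bound and the necessity. We prove these for the spaces $F$, and do not claim them for every Banach space with its given norm.

## 4. Proofs

We first collect some facts about $\beta_n$.

**Lemma 4.1.** *(a) For every $B$-valued m.d.s. $d_1,\dots,d_N$ in $L^q$ there is a stationary m.d.s. $(D_k)_{k\ge1}$ with*
$$\|D_1\|_q^q=\frac1N\sum_{k\le N}\|d_k\|_q^q,\qquad\Big\|\sum_{k\le2N}D_k\Big\|_q\ge\Big\|\sum_{k\le N}d_k\Big\|_q.$$
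*In particular, for each $n\ge2$ there is a stationary m.d.s. with $\|D_1\|_q\le1$ and $\|D_1+\dots+D_n\|_q\ge\beta_n/6$.*

*(b) If $\sup_n\beta_n/\sqrt n<\infty$, then $F$ is 2-smooth.*

*(c) If $1\le p<2$ and $\beta_N<N^{1/p}$ for some $N$, then $F$ is $r$-smooth for some $r>p$.*

**Proof.** (a) Concatenate independent copies of $(d_1,\dots,d_N)$ into a sequence $(d'_k)$. Put $D_k=d'_{J+k}$, where $J$ is independent of this sequence and uniform on $\{0,\dots,N-1\}$. This is a stationary m.d.s. with the stated $q$-th moment.

Given $J$, the sum $D_1+\dots+D_{2N}$ contains the whole second copy. Its remaining terms are centered and independent of that copy, so Jensen's inequality gives the lower bound. For the last assertion take $N=\lfloor n/2\rfloor$ and an m.d.s. attaining at least $\beta_N/2$, and note that $\beta_n\le3\beta_N$.

(b) By (5), we must have $q=2$. By (a),
$$\Big\|\sum_{k\le N}d_k\Big\|_2\le\beta_{2N}N^{-1/2}\Big(\sum_{k\le N}\|d_k\|_2^2\Big)^{1/2}.$$
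This inequality passes from $B$ to $H$ by Fubini's theorem, and (P1) applies.

(c) By (5), $\beta_n\le Cn^{1/s}$ for some $s\in(p,2]$. Let $(d_k)$ be an $H$-valued m.d.s. bounded by 1, and let $M^*=\max_{k\le n}\|d_1+\dots+d_k\|$. Doob's inequality gives $\mathbf P(M^*>2\beta_n)\le1/2$. The same bound holds conditionally for the increments after any stopping time.

Apply it at the first time the norm exceeds $3i\beta_n$. The overshoot is at most $1\le\beta_n$, so induction gives $\mathbf P(M^*>3i\beta_n)\le2^{-i}$. Hence $\|M^*\|_2\le C'n^{1/s}$, and (P2) applies. ∎

We now index martingales by a tree. Let $\mathcal A_1,\mathcal A_2,\dots$ be disjoint finite sets of letters, and let $\mathcal W$ be the set of finite words in all these letters, including the empty word $\emptyset$. For each $m$ let $(D^m_k)_{k\ge1}$ be a stationary $B$-valued m.d.s. with $\|D^m_1\|_q\le1$. The numbers
$$s^m_n=\|D^m_1+\dots+D^m_n\|_q$$
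are nondecreasing and subadditive in $n$.

By sampling successively from conditional laws, we may write $D^m_k=f^m_k(U_1,\dots,U_k)$. Here the $U_i$ are i.i.d. uniform on $[0,1]$, and $f^m_k$ has integral zero in its last variable for almost all values of the others.

Identify $H$ isometrically with $L^q([0,1]^{\mathcal W};B)$, and denote the coordinates by $\omega_z$, $z\in\mathcal W$. Suppose that the word $z$ ends with a letter of $\mathcal A_m$. List the prefixes of $z$ that end with a letter of $\mathcal A_m$ as $z^1,\dots,z^k=z$, in increasing order, and set
$$v_z(\omega)=f^m_k(\omega_{z^1},\dots,\omega_{z^k}).$$
Each $v_z$ is a deterministic vector in the unit ball of $H$.

**Lemma 4.2.** *(a) Fix a letter $a$, and let $u$ range over the words in which $a$ does not occur. For all finitely supported scalars $(x_u)$,*
$$\Big\|\sum_ux_uv_{ua}\Big\|_H\le C_q\Big(\sum_u|x_u|^q\Big)^{1/q}.$$

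*(b) Let $z^1,\dots,z^l$ be all the prefixes of some word that end in $\mathcal A_m$, in increasing order. Let $h$ be a linear combination of vectors $v_y$ with $y$ ending outside $\mathcal A_m$. Then, for $0\le k<l$,*
$$\|v_{z^{k+1}}+\dots+v_{z^l}+h\|_H\ge s^m_{l-k}.$$

**Proof.** (a) In each word $ua$ the letter $a$ occurs only at the end, so none of these words is a proper prefix of another. Fix all coordinates except the $\omega_{ua}$. Then $v_{ua}$ is a centered function of $\omega_{ua}$ alone. Apply (4) in $B$, raise it to the power $q$, and integrate over the fixed coordinates.

(b) As a function of $\omega$, the sum $v_{z^{k+1}}+\dots+v_{z^l}$ has the law of $D^m_{k+1}+\dots+D^m_l$. The function $h$ is centered and depends on other coordinates. Jensen's inequality and stationarity finish the proof. ∎

The next proposition realizes all the sequences $D^m$ in a single autoregression.

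**Proposition 4.3.** *Let $0<\delta<1$ and $\kappa_m=\delta\,2^{-2m-1}/C_q$. Let the sequences $D^m$ be as above, and let $K_m\ge2$ be integers with $K_m^{2/q-2}\le\delta$. Let $(g_t)$ be i.i.d. Rademacher or i.i.d. standard Gaussian variables.*

*There is a BRCA(1) process in $F$ whose noise is $g_t$ times a fixed unit vector and whose coefficients are countably valued, with $\|\rho_0\|=1$ and $\|\mathbf E\rho_0\|\le\delta$, such that for all $m,n\ge1$ and $x>0$,*
$$\mathbf P\big(\|S_n\|\ge\kappa_mxs^m_n\big)\ge\mathbf P(|g_0|\ge x)\Big(1-\frac n{K_m}-\frac{2^{m+2}}n\Big).\tag{6}$$
*Moreover $\mathbf E\exp(\|X_0\|^2/16)<\infty$, and $\|X_0\|\le2$ in the Rademacher case.*

**Proof.** *The coefficients.* Take $\mathcal A_m$ with $K_m^2$ letters, and choose a subset $\mathcal R_m$ of $K_m$ *reset* letters. Let $(a_t,t\in\mathbb Z)$ be i.i.d. letters, independent of $(g_t)$, with law $\nu(a)=2^{-m}K_m^{-2}$ for $a\in\mathcal A_m$.

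Label the unit vector basis of $\ell^q$ as $e$ and $e_{m,u}$, where $m\ge1$ and $u\in\mathcal W$. For each letter $a$ define $P_a:\ell^q\to\ell^q$ and $T_a:\ell^q\to H$ by
$$\begin{aligned}
P_ae&=2^{-m}e_{m,\emptyset}&&\text{if }a\in\mathcal R_m,\\
P_ae_{m,u}&=e_{m,ua}&&\text{if }a\notin\mathcal R_m,\\
T_ae_{m,u}&=(\delta/C_q)\,v_{ua}&&\text{if }a\in\mathcal A_m\setminus\mathcal R_m\text{ and }a\text{ does not occur in }u.
\end{aligned}$$
In all other cases the image of a basis vector is zero. Thus $P_a$ records the letters since the last reset, and $T_a$ outputs the vector attached to the recorded word.

Clearly $\|P_a\|=1$, and Lemma 4.2(a) gives $\|T_a\|\le\delta$. Put
$$\rho_t(w,h)=(P_{a_t}w,\,T_{a_t}w),\qquad\varepsilon_t=(g_te,\,0).$$
Then $\|\rho_t\|=1$.

Let $K=\min_mK_m$. The operator $\mathbf EP_{a_0}$ sends distinct basis vectors to disjointly supported vectors. The image of $e$ has norm at most $1/K\le\delta$. The image of $e_{m,u}$ has norm at most
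$$\|\nu\|_{\ell^q}\le(\max\nu)^{1-1/q}\le K^{2/q-2}\le\delta.$$
Hence $\|\mathbf E\rho_0\|\le\delta$.

*The solution.* Let $\sigma_m(t)$ be the last time $s\le t$ with $a_s\in\mathcal R_m$, and let $u_m(t)$ be the word $a_{\sigma_m(t)+1}\cdots a_t$. The vector $P_{a_t}\cdots P_{a_s}e$ equals $2^{-m}e_{m,u_m(t)}$ if $s=\sigma_m(t)$ for some $m$, and it vanishes otherwise. Therefore (2) converges absolutely almost surely, and
$$X_t=(w_t,\,T_{a_t}w_{t-1}),\qquad w_t=g_te+\sum_{m\ge1}2^{-m}g_{\sigma_m(t)-1}\,e_{m,u_m(t)}.$$
Given the letters, each $g_{\sigma_m(t)-1}$ has the law of $g_0$. So $\|w_t\|/2$ is at most a convex combination of variables distributed as $|g_0|$. Both assertions about $\|X_0\|$ follow.

*The lower bound.* Fix $m$ and $n$. Call a time $t$ *bad* if $a_t\in\mathcal R_m$, or if $a_t\in\mathcal A_m$ and $a_t$ already occurs in $u_m(t-1)$. The number of letters of $\mathcal A_m$ in $u_m(t-1)$ is geometric with mean $K_m-1$, and it is independent of $a_t$. Thus
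$$\mathbf P(t\text{ is bad})\le2^{-m}K_m^{-1}+2^{-m}K_m^{-2}(K_m-1)\le1/K_m.$$

Let $\Lambda$ be the number of $t\in[1,n]$ with $a_t\in\mathcal A_m$. It is binomial with mean $n2^{-m}$, so Chebyshev's inequality gives $\mathbf P(\Lambda<n2^{-m-1})\le2^{m+2}/n$.

Suppose that no time in $[1,n]$ is bad and that $\Lambda\ge n2^{-m-1}$. Write $g=g_{\sigma_m(0)-1}$. At the $\Lambda$ times with $a_t\in\mathcal A_m$, the second coordinate of $X_t$ is
$$(\delta/C_q)\,2^{-m}g\,v_{u_m(t)}.$$
These words $u_m(t)$ are the last $\Lambda$ prefixes of $u_m(n)$ that end in $\mathcal A_m$. At every other time, the second coordinate is a multiple of some $v_y$ with $y$ ending outside $\mathcal A_m$.

Lemma 4.2(b) and the inequality $s^m_n\le2^{m+1}s^m_\Lambda$ now give
$$\|S_n\|\ge(\delta/C_q)\,2^{-m}|g|\,s^m_\Lambda\ge\kappa_m|g|\,s^m_n.$$
The event that we assumed depends only on the letters, and $g$ is independent of them. This proves (6). ∎

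**Proof of Theorem 3.2.** (a) Put $\bar\rho=\mathbf E\rho_0$. Since $\|\bar\rho\|<1$, we have the decomposition of [14]:
$$S_n=\sum_{i=1}^nM_i+(I-\bar\rho)^{-1}\bar\rho\,(X_0-X_n),\qquad M_i=(I-\bar\rho)^{-1}(X_i-\bar\rho X_{i-1}).\tag{7}$$
Here $(M_i)$ is a stationary ergodic m.d.s. in $L^q$. As $F$ is isomorphic to $H$, the bound follows from the definition of $\beta_n$.

(b) Choose increasing integers $n_m\ge m2^{m+2}$ with $\kappa_m\beta_{n_m}\ge6mb_{n_m}$. By Lemma 4.1(a), choose $D^m$ with $s^m_{n_m}\ge\beta_{n_m}/6$. Apply Proposition 4.3 with Rademacher variables, $x=1$ and sufficiently large $K_m\ge mn_m$. It gives
$$\mathbf P\big(\|S_{n_m}\|\ge mb_{n_m}\big)\ge1-2/m.\qquad∎$$

**Proof of Theorem 3.3.** *Sufficiency.* Apply (M1) or (M2) to the martingale in (7). The remaining term is bounded in probability, so it does not affect (CLT). For (BK$_p$), use the fact that identically distributed variables $V_i\in L^p$ satisfy
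$$\sum_nn^{\alpha p-2}\,\mathbf P\Big(\max_{1\le i\le n}\|V_i\|\ge xn^\alpha\Big)\le\sum_nn^{\alpha p-1}\,\mathbf P(\|V_1\|\ge xn^\alpha)<\infty.\tag{8}$$

*Necessity in (a).* If $F$ is not 2-smooth, then $\beta_n/\sqrt n$ is unbounded by Lemma 4.1(b). Theorem 3.2(b) with $b_n=\sqrt n$ gives a process for which $S_n/\sqrt n$ is not bounded in probability.

*Necessity in (b).* Suppose that $F$ is not $r$-smooth for any $r>p$. By Lemma 4.1(c), $\beta_n\ge n^{1/p}$ for all $n$. We construct a process for which the series (3) diverges at $\alpha=1/p$ and $x=1$. There are two cases.

Assume first that $\beta_n/n^{1/p}$ is unbounded. Theorem 3.2(b) gives a process and integers $n_m\to\infty$ with $\mathbf P(\|S_{n_m}\|\ge(2n_m)^{1/p})\to1$. For large $m$, the terms of (3) with $n_m\le n<2n_m$ then sum to at least $1/4$. So the series diverges.

Assume now that $\beta_n\le Cn^{1/p}$ for all $n$. Take Gaussian $g_t$ and set
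$$x_m=12C/\kappa_m,\qquad\pi_m=\mathbf P(|g_0|\ge x_m)>0.$$
Choose $N_m$ with $\pi_m\sum_{n=2^{m+4}}^{N_m}n^{-1}\ge2m$. Then choose $D^m$ with $s^m_{N_m}\ge\beta_{N_m}/6$. For $n\le N_m$, grouping $D^m$ into blocks of length $n$ gives
$$\tfrac16N_m^{1/p}\le s^m_{N_m}\le\beta_{\lceil N_m/n\rceil}\,s^m_n\le2C(N_m/n)^{1/p}s^m_n.$$
Hence $\kappa_mx_ms^m_n\ge n^{1/p}$ for every $n\le N_m$.

Apply Proposition 4.3 with sufficiently large $K_m\ge4N_m$. By (6),
$$\mathbf P(\|S_n\|\ge n^{1/p})\ge\pi_m/2\qquad(2^{m+4}\le n\le N_m).$$
The series (3) is therefore at least $m$, for every $m$. ∎

**Proof of Corollary 3.4.** Let $B$ be a separable nonreflexive space of type 2 [10], and take $q=2$. Then $F$ has type 2 and is not $r$-smooth for any $r>1$. Lemma 4.1(c) with $p=1$ gives $\beta_n=n$. Apply Theorem 3.2(b) with $b_n=nc_n$. ∎

For Theorem 3.1 we need a quantitative bound for independent summands. It uses a variance estimate for the norm, as in de Acosta [1]. For a sequence $V=(V_i)$, write $\mathcal M_n(V)=\max_{k\le n}\|V_1+\dots+V_k\|$.

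**Lemma 4.4.** *Let $\zeta=(\zeta_i)$ be i.i.d., centered and in $L^p$, with values in a space of type $p\in(1,2)$. Let $\alpha\ge1/p$. There is a constant $C$, depending only on $p$, $\alpha$ and $C_p$, such that for every positive $\lambda\ge C\|\zeta_1\|_p$,*
$$\sum_nn^{\alpha p-2}\,\mathbf P(\mathcal M_n(\zeta)>\lambda n^\alpha)\le C\lambda^{-p}\,\mathbf E\|\zeta_1\|^p.$$

**Proof.** By scaling, take $\lambda=1$. Fix $n$ and let $\zeta_i'=\zeta_i\mathbf 1\{\|\zeta_i\|\le n^\alpha\}$. By Doob's inequality and (4),
$$\mathbf E\mathcal M_n(\zeta')\le\frac p{p-1}C_pn^{1/p}\|\zeta_1\|_p+n^{1-\alpha(p-1)}\mathbf E\|\zeta_1\|^p.$$
This is at most $n^\alpha/2$ if $C$ is large enough.

The Efron–Stein inequality gives $\operatorname{Var}\mathcal M_n(\zeta')\le2n\mathbf E\|\zeta_1'\|^2$. Therefore
$$\mathbf P(\mathcal M_n(\zeta)>n^\alpha)\le n\mathbf P(\|\zeta_1\|>n^\alpha)+8n^{1-2\alpha}\mathbf E\|\zeta'_1\|^2\le8n\,\mathbf E\min(1,n^{-2\alpha}\|\zeta_1\|^2).$$
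Since $p<2$, we have $\sum_nn^{\alpha p-1}\min(1,n^{-2\alpha}y^2)\le C'y^p$ for all $y\ge0$. The lemma follows. ∎

**Proof of Theorem 3.1.** For the necessity of type $p$, take $\rho_n=0$. If (CLT) holds for all centered i.i.d. sequences in $L^2$, the space has type 2 [8]. If (BK$_p$) holds for all centered i.i.d. sequences in $L^p$, then $n^{-1/p}S_n\to0$ almost surely for all of them, and the space has type $p$ [1, Theorem 4.1].

Now assume type $p$. We reverse time by setting $Y_j=X_{-j}$, $\rho'_j=\rho_{-j}$ and $\xi_j=(\rho_{-j},\varepsilon_{-j})$. Then $Y_j=\varepsilon_{-j}+\rho'_jY_{j+1}$ is a function of $\xi_j,\xi_{j+1},\dots$. The vector $(Y_1,\dots,Y_n)$ has the law of $(X_n,\dots,X_1)$, and reversal changes a maximal partial sum by at most a factor 2. So it suffices to treat $(Y_j)$.

*Step 1: contracting blocks.* Let $L$ be as in Definition 2.1, and put $\chi_i=\|\rho'_{(i-1)L+1}\cdots\rho'_{iL}\|$. Since $\chi_1\in L^p$ and $\mathbf E\ln\chi_1<0$, we have $\mathbf E\chi_1^\gamma<1$ for some $\gamma>0$. Define
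$$\sigma=\min\{k\ge1:\chi_1\cdots\chi_k\le1/2\},\qquad\tau=L\sigma.$$
Then $\tau$ is a stopping time for $(\xi_j)$. It has an exponential tail, because $\mathbf P(\sigma>k)\le2^\gamma(\mathbf E\chi_1^\gamma)^k$.

Repeating this rule gives times $0=\tau_0<\tau_1<\cdots$ and i.i.d. blocks $\Xi_i=(\xi_j)_{\tau_{i-1}<j\le\tau_i}$. With sums taken over $\tau_{i-1}<j\le\tau_i$, put
$$W_i=\sum_jY_j,\qquad W_i^*=\sum_j\|Y_j\|,\qquad U_i=\sum_j\rho'_j\cdots\rho'_{\tau_i},\qquad R_i=\rho'_{\tau_{i-1}+1}\cdots\rho'_{\tau_i}.$$
These sequences are stationary, and $\|R_i\|\le1/2$. The event $\{\tau\ge j\}$ is independent of $(\xi_j,\xi_{j+1},\dots)$. Hence
$$\|W_1^*\|_p\le\|X_0\|_p\sum_j\mathbf P(\tau\ge j)^{1/p}<\infty.$$

By the minimality of $\sigma$, we have $\chi_{i+1}\cdots\chi_\sigma\le1$ for $1\le i\le\sigma$. So if $(i-1)L<j\le iL\le\tau$, then $\|\rho'_j\cdots\rho'_\tau\|\le\|\rho'_j\cdots\rho'_{iL}\|$. The same independence now gives $\|U_1\|_p<\infty$.

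We also need $\mathbf EW_1=0$. The martingale $\mathbf E(Y_1\mid\rho'_1,\dots,\rho'_k)=\rho'_1\cdots\rho'_k\,\mathbf EX_0$ converges almost surely and in $L^1$. It tends to zero along $k=\tau_i$, so $\mathbf EX_0=0$. Consequently $\mathbf EW_1=\sum_j\mathbf P(\tau\ge j)\,\mathbf EY_j=0$.

*Step 2: approximation.* Iterating the recursion shows that $W_i$ is a function of $\Xi_i,\dots,\Xi_{i+l}$ plus the term
$$U_iR_{i+1}\cdots R_{i+l}\,Y_{\tau_{i+l}+1}.$$
The last factor has the law of $X_0$ and is independent of these blocks. Therefore
$$\big\|W_i-\mathbf E(W_i\mid\Xi_i,\dots,\Xi_{i+l})\big\|_p\le2^{-l}\|U_1\|_p\|X_0\|_p.$$
Taking successive differences gives $W_i=\sum_{l\ge0}\Delta^l_i$. Here $\Delta^l_i$ is a fixed centered function of $\Xi_i,\dots,\Xi_{i+l}$, and $\|\Delta^l_1\|_p=O(2^{-l})$.

Fix $\theta>0$. Approximate finitely many of the $\Delta^l_i$ in $L^p$ by centered, finitely valued functions of the same blocks. This gives
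$$W_i=G_i+\sum_{l\ge0}\Gamma^l_i,\qquad\|\Gamma^l_1\|_p\le\theta(l+1)^{-3},\qquad\Gamma^l=\Delta^l\ \text{ for large }l.$$
The sequence $(G_i)$ is stationary, centered, bounded, finitely dependent and finite-dimensional. The sequence $(\Gamma^l_i)_i$ is centered, and it is i.i.d. along each residue class modulo $l+1$.

Let $i(k)=\max\{i:\tau_i\le k\}$, so that $i(k)\le k$. For all $k\le n$,
$$\Big\|\sum_{j\le k}Y_j-\sum_{i\le i(k)}G_i\Big\|\le\sum_{l\ge0}\mathcal M_n(\Gamma^l)+\max_{i\le n}W^*_i.\tag{9}$$

*Step 3: the case $p=2$.* Split $\Gamma^l$ into residue classes. Doob's inequality and (4) give
$$\|\mathcal M_n(\Gamma^l)\|_2\le2C_2\theta(l+1)^{-2}\sqrt n.$$
Also $\|\max_{i\le n}W_i^*\|_2=o(\sqrt n)$. So the right side of (9) has $L^2$ norm at most $4C_2\theta\sqrt n$ for large $n$.

The sequence $(G_i)$ satisfies the finite-dimensional invariance principle, and $i(n)/n\to1/\mathbf E\tau$ almost surely. By a random change of time, $n^{-1/2}\sum_{i\le i(n)}G_i$ converges to a centered Gaussian law [2, Sections 17 and 20].

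Since $\theta$ is arbitrary, the laws of $n^{-1/2}\sum_{j\le n}Y_j$ form a Cauchy sequence in the bounded Lipschitz metric. Their limit is a weak limit of centered Gaussian laws, so it is centered Gaussian.

*Step 4: the case $p<2$.* Apply Lemma 4.4 to each residue class of $\Gamma^l$, with $\lambda_l=C\theta(l+1)^{-3}$. Since $\sum_l(l+1)\lambda_l\le2C\theta$, we get
$$\sum_nn^{\alpha p-2}\,\mathbf P\Big(\sum_l\mathcal M_n(\Gamma^l)>2C\theta n^\alpha\Big)\le C\sum_l(l+1)\lambda_l^{-p}\,\mathbf E\|\Gamma^l_1\|^p.$$
The last series is finite because $\|\Gamma^l_1\|_p$ decays geometrically.

The term $\max_{i\le n}W_i^*$ is covered by (8). Finally, $\mathbf E\mathcal M_n(G)^2=O(n)$, and $\sum_nn^{\alpha p-1-2\alpha}<\infty$. Choosing $2C\theta<x/3$ and using (9), we obtain (3). ∎

The coefficients in Proposition 4.3 take infinitely many values. We close by showing that two regimes, as in the model of Guillas [7], are enough for almost linear growth in a space of type 2.

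**Example 4.5.** *For every $\theta\in(0,1/2)$ there are a space of type 2 and a 2-integrable non-expansive BRCA(1) process in it such that $\rho_0$ and $\varepsilon_0$ each take two equally likely values and*
$$\mathbf P(\|S_n\|\ge n^{1-\theta})\ge1/4\quad\text{for infinitely many }n.$$

*The space.* Take $B$ as in the proof of Corollary 3.4, so that $q=2$ and $\beta_n=n$. Fix $r>4/\theta$. For $m\ge12$ put
$$\mathcal A_m=\{0,1\}^{3m},\qquad N_m=\lfloor2^m/m^3\rfloor.$$
Choose $D^m$ with $s^m_{N_m}\ge N_m/6$, and form the vectors $v_z$ as before.

Let $\mathcal Z$ consist of the binary strings $0^i$ with $i\ge0$, and $0^m1y$ with $m\ge12$ and $|y|\le3mN_m$. This set is closed under taking prefixes, and $\sum_{z\in\mathcal Z}2^{-|z|}<\infty$. Let $\mathcal Y$ consist of the pairs $(m,y)$, where $m\ge12$ and $y$ is a binary string with $|y|\le3m$. The space $\ell^2(\mathcal Z)\oplus\ell^r(\mathcal Y;H)$, with the maximum norm, has type 2.

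*The operators.* For $a\in\{0,1\}$ put $P_ae_z=e_{za}$ and $(Q_af)(m,y)=f(m,ay)$. Terms whose index leaves $\mathcal Z$ or $\mathcal Y$ are zero.

Fix a small $\delta>0$. If $u$ is a word of fewer than $N_m$ letters of $\mathcal A_m$, and $b\in\mathcal A_m$ is not one of these letters, put
$$(Te_{0^m1u})(m,b)=(\delta/C_2)\,2^{-4m/r}\,v_{ub}.$$
All other entries of $T$ are zero. Lemma 4.2(a) gives $\|(Tw)(m,b)\|\le\delta2^{-4m/r}\|w\|$. Define
$$R_a(w,f)=\big(P_aw,\ Q_a(f+Tw)\big).$$

The $(m,y)$ entry of $R_{a_n}\cdots R_{a_1}(w,0)$ is
$$\sum_{i=1}^n(TP_{a_{i-1}}\cdots P_{a_1}w)(m,a_i\cdots a_ny).\tag{10}$$
At most one term is nonzero, since $a_i\cdots a_ny$ must have length $3m$. For each $m$ there are fewer than $2^{3m+1}$ entries, and $\sum_{m\ge12}2^{3m+1}2^{-4m}\le1$. So the second coordinate has norm at most $\delta\|w\|$. Hence every product of the $R_a$ has norm at most $1+\delta$.

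Pass to the equivalent norm $\sup\|R_{a_n}\cdots R_{a_1}x\|$, with the supremum over all products including the empty one. Both $R_a$ become contractions. In the original norms, the averages of the $P_a$ and of the $Q_a$ have norm at most $2^{-1/r}$. In the new norm, therefore,
$$\|(R_0+R_1)/2\|\le(1+\delta)(2^{-1/r}+\delta),$$
which is less than 1 for small $\delta$.

*The process.* Let $\rho_t=R_{a_t}$ and $\varepsilon_t=g_t(e_\emptyset,0)$, with independent fair bits $a_t$ and Rademacher variables $g_t$. By (10), $R_{a_n}\cdots R_{a_1}(e_\emptyset,0)$ vanishes unless $a_1\cdots a_n\in\mathcal Z$. So (2) almost surely has finitely many nonzero terms. Applying the type 2 inequality conditionally on the bits gives $\mathbf E\|X_0\|^2\le C\sum_{z\in\mathcal Z}2^{-|z|}<\infty$.

*The lower bound.* Put $n_m=(m+1)2^{m+1}+3mN_m$, and cut $a_1,a_2,\dots$ into segments of length $m+1$. With probability at least $1-e^{-1}$, one of the first $2^{m+1}$ segments equals $0^m1$. Suppose that the first such segment starts at time $t+1$.

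Read the next $3mN_m$ bits as letters $b_1,\dots,b_{N_m}$ of $\mathcal A_m$. They are distinct with conditional probability at least $1-N_m^22^{-3m}\ge0.9$. In that case, by (10), the coefficient of $g_t$ in $S_{n_m}$ has $(m,\emptyset)$ entry
$$(\delta/C_2)\,2^{-4m/r}\sum_{k\le N_m}v_{b_1\cdots b_k}.$$
By Lemma 4.2(b), this entry has norm at least
$$\frac{\delta\,2^{-4m/r}N_m}{6C_2}=n_m^{1-4/r+o(1)}.$$
Given all the other variables, at least one of the two values of $g_t$ makes $\|S_{n_m}\|$ at least this large. Since $4/r<\theta$ and $0.9(1-e^{-1})/2>1/4$, the claim follows. ∎
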